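# Lower bounds for finding well-conditioned local minimizers of random box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indefinite quadratic programs over a box in $\mathbb R^n$. The Hessian is $\lambda I-W$, with $W$ a symmetric Gaussian matrix and $0<\lambda<2$. The linear term is Gaussian, with standard deviation $h$ below an explicit threshold. We prove that any randomized method using $o(n)$ Hessian-vector products has exponentially small probability of approaching a minimizer at which second-order sufficiency holds with a fixed margin. The same is true of methods that use at most $n^{3/4}$ products and solve up to $n^{1/4}/\log^2 n$ Newton systems exactly, with arbitrary adaptive symmetric shifts. For small $\lambda$ and $h=0$, such minimizers exist with high probability. For an approximate form of the search problem the threshold in $h$ is sharp: above it, a bounded number of products suffices.

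**Key words.** nonconvex quadratic programming – interior Newton method – conditioning – query complexity – marginal stability

## 1. Introduction

Our subject is the problem

$$\min_x\Big\{q(x)=\tfrac12x^THx-b^Tx\ :\ -1\le x_i\le 1,\ \ 1\le i\le n\Big\},\tag{1}$$

with $H$ symmetric and indefinite.

Coleman and Liu [10] gave an interior Newton method for such problems, allowing equality constraints as well. Under compactness and nondegeneracy assumptions it converges to a second-order point, and it does so rapidly when that point is a strong local minimizer. They stress that their limiting linear system has no ill-conditioning beyond that inherited from the problem, and they propose iterative solvers for large instances. An indefinite problem, however, can have many local minimizers, with very different conditioning. Can a method of this kind be designed to reach a well-conditioned one?

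Three lines of earlier work bear on this question. In the worst case, finding a local minimizer over a polytope is NP-hard [1], and finding a KKT point over a box is CLS-complete [14]. These results do not describe typical instances. Second, there are lower bounds on matrix-vector products for linear systems and convex quadratics [8], [18], where no choice among minimizers arises.

The closest work concerns spin glasses. Physicists expect local dynamics to end in barely stable states [11], [17]. In the Sherrington–Kirkpatrick model there are sign vectors almost all of whose local fields are stable with a fixed margin [12]. It was conjectured in [5], [16] that no efficient algorithm finds such vectors, and Huang and Sellke [15] proved this for polynomials of degree $o(n)$ in the matrix entries. The degree of an iterative method typically grows exponentially with the number of iterations, so their theorem speaks to roughly $\log n$ iterations. Our model is incomparable with theirs. It restricts access to $H$, but allows polynomially many iterations, exact linear solves, and unlimited computation between them.

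We answer the question negatively for a shifted Gaussian Hessian and a Gaussian linear term below an explicit threshold. The result covers every method that uses a small constant times $n$ products with $H$. It also covers every method that uses at most $n^{3/4}$ products and $n^{1/4}/\log^2n$ exact Newton systems. With overwhelming probability, a local minimizer reached by such a method has no fixed margin of second-order sufficiency. At most about $\lambda^2n/4$ of its variables are free, and at least about $\lambda^2n/4$ are free or nearly degenerate, whatever the method. As a byproduct, the conjecture of [5], [16] holds for these two classes of methods in the Gaussian model.

We use Gaussian conditioning as in [7], [9], and the Onsager correction of [19]. Our threshold is the analogue of the de Almeida–Thouless line [13]. The idea that a dynamics can remember its past only if it is marginally stable comes from physics [11]. We turn that idea into a backward induction whose error does not grow with the number of iterations. We then show that exact solves can be simulated by products, at a subexponential cost in probability.

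Section 2 defines the problem and the methods. Section 3 treats products, and Sect. 4 treats exact Newton steps. Section 5 draws the consequences for local minimizers and discusses sharpness. Section 6 contains some remarks.

We write $\|\cdot\|$ for the Euclidean and operator norms. For $x,y\in\mathbb R^n$ we put $\|x\|_n:=\|x\|/\sqrt n$, $\langle x,y\rangle:=x^Ty/n$ and $\operatorname{av}x:=\sum_i x_i/n$. Scalar functions act on vectors componentwise. The principal submatrix of $H$ on $\mathcal S$ is $H_{\mathcal S}$, and $Z$ is a standard normal variable. The positive constants $c,C$ do not depend on $n$ or on the method, and $n$ is always sufficiently large.

## 2. The problem and the methods

We first describe the random data, then the admissible methods, and finally a relaxed target that is convenient for the analysis.

### 2.1. The random problem

Let $W$ be symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $1/n$ off the diagonal and $2/n$ on it. Let $g_0$ be an independent standard Gaussian vector. In (1) we take

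$$H=\lambda I-W,\qquad b=hg_0,\qquad 0<\lambda<2,\quad h\ge0 .$$

Define

$$\rho(t):=\mathbb P(|Z|<t),\qquad \Theta(t):=\mathbb E\min(Z^2/t^2,1),$$

and define $t_\lambda$ and the threshold $h_\lambda$ by

$$\rho(t_\lambda)=\frac{\lambda^2}4,\qquad h_\lambda^2:=\frac{\lambda^2}{4t_\lambda^2}-\Theta(t_\lambda).\tag{2}$$

The Gaussian Poincaré inequality gives $\Theta(t)<\rho(t)/t^2$, so $h_\lambda>0$. For example, $h_1\approx1.28$.

We use four known facts. For (F1) and (F3) see [3], for (F2) see [7], [8], and for (F4) see [2].

**(F1)** The spectral distribution of $W$ tends to the semicircle law on $[-2,2]$, and $\mathbb P(\|W\|>3)\le e^{-cn}$.

**(F2)** Suppose $W$ has been multiplied by adaptively chosen vectors spanning $\mathcal K$. Given the results, its compression to $\mathcal K^\perp$ is distributed as that of an independent copy of $W$.

**(F3)** If $f$ is $L$-Lipschitz and $M$ is a fixed symmetric matrix, then $\operatorname{tr}f(W-M)$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/L^2}$. This also holds for compressions.

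**(F4)** The expected number of eigenvalues of $W-M$ in an interval of length $\tau$ is at most $C\tau n$, uniformly over symmetric $M$.

For a KKT point $x$ of (1) and $\kappa>0$, let

$$\mathcal F(x):=\{i:|x_i|<1\},\qquad \mathcal S_\kappa(x):=\{i:|\nabla q(x)_i|\le\kappa\}\supseteq\mathcal F(x).$$

We call $x$ a *$\kappa$-strong minimizer* if $H_{\mathcal S_\kappa(x)}\succeq\kappa I$. Such a point is a strict local minimizer.

For (1), the limiting matrix of [10] is $DHD+\operatorname{diag}|\nabla q(x)|$, where $D^2=\operatorname{diag}(1-|x|)$. If this matrix is $\succeq2\kappa I$, then $\mathcal S_\kappa(x)=\mathcal F(x)$ and $x$ is $\kappa$-strong. Our condition is weaker, since it permits small multipliers and free variables close to their bounds.

### 2.2. The methods

A method knows $\lambda$ and $b$. It may use random numbers and any measurable computation. It learns about $H$ through three operations:

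- a *product*: it chooses $d$ and receives $Hd$;
- a *solve*: it chooses a symmetric $M$ and a vector $r$, and receives $(H+M)^{-1}r$;
- a *bit*: it receives the answer to any yes/no question about $H$.

Posing a singular system counts as failure; singularity can be tested with a bit. A method is *$\delta$-limited* if it uses at most $\delta n$ bits and satisfies one of the following.

**(P)** It uses at most $\delta n$ products and no solves.

**(N)** It uses at most $n^{3/4}$ products and at most $n^{1/4}/\log^2n$ solves.

Class (P) models gradient methods, and Newton methods with iterative linear solvers. Class (N) models exact Newton and trust-region steps with any scaling or barrier. A trust-region multiplier can be obtained to finite precision from bits, and an approximate eigenvector from inverse iteration. Implemented in this way, and run within these budgets, the algorithms of [10] belong to (N).

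### 2.3. Subcritical points

Let $\Pi(t):=\max(-1,\min(1,t))$ and $u(x):=Wx+b$. The KKT conditions read $x=\Pi(u(x)/\lambda)$. At a KKT point,

$$\mathcal S_\kappa(x)=\{i:|u(x)_i|\le\lambda+\kappa\}.$$

We call $x\in\mathbb R^n$ *$(\kappa,\delta)$-subcritical* if

$$\|x-\Pi(u(x)/\lambda)\|_n\le\delta,\qquad \#\{i:|u(x)_i|\le\lambda+\kappa\}\le\Big(\frac{\lambda^2}4-\kappa\Big)n.\tag{3}$$

Decreasing $\kappa$ weakens (3), so we may always take $\kappa$ small. The first lemma explains the value $\lambda^2/4$.

**Lemma 1.** *Fix $\theta>0$. With probability at least $1-e^{-n}$, every $\mathcal S$ with $|\mathcal S|\ge\theta n$ satisfies $\lambda_{\max}(W_{\mathcal S})\ge2\sqrt{|\mathcal S|/n}-\theta$.*

*Proof.* Let $f(t)=\min\{1,(t-2\sqrt{|\mathcal S|/n}+\theta)^+\}$. By (F1), $\mathbb E\operatorname{tr}f(W_{\mathcal S})\ge cn$. By (F3), the trace vanishes with probability at most $2e^{-cn^2}$. There are at most $2^n$ sets. □

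**Lemma 2.** *Let $\|W\|\le4$, and let $x$ be $(\kappa,\delta)$-subcritical for $W$. Suppose $\|x'-x\|_n\le\delta$ and $\|W'-W\|\le\delta$. If $\delta\le1$ is small in terms of $\kappa$, then $x'$ is $(\kappa/2,C\delta)$-subcritical for $W'$.*

*Proof.* Since $\|x'\|_n\le3$, we have $\|W'x'-Wx\|_n\le7\delta$. This controls the first condition in (3). It also shows that at most $196\delta^2n/\kappa^2\le\kappa n/2$ components of $u$ change by more than $\kappa/2$. □

## 3. The lower bound for products

In this section the method uses only products. We may fix its random numbers. We may also assume that it multiplies $W$ by vectors $e_1,\dots,e_N$ that are orthonormal for $\langle\cdot,\cdot\rangle$. At the cost of one more product, its output lies in their span. We write $E\alpha:=\sum_t\alpha_te_t$.

### 3.1. A Gaussian representation

Given vectors $g_t$, put $G\alpha:=\sum_t\alpha_tg_t$ and $G^*x:=(\langle g_t,x\rangle)_{t=1}^N$. Coefficient vectors are indexed by $1,\dots,N$, except where we explicitly allow the index $0$.

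**Lemma 3.** *There are $g_1,\dots,g_N$ such that $g_0,\dots,g_N$ are independent standard Gaussian vectors and each $e_{s+1}$ is a function of $g_0,\dots,g_s$. Moreover, given $\epsilon>0$, if $N/n$ is small enough then, with probability at least $1-e^{-cn}$,*

$$\|WE\alpha-G\alpha-EG^*E\alpha\|_n\le\epsilon\|\alpha\|\quad\text{for all }\alpha.\tag{4}$$

*Proof.* Let $g_t$ agree with $We_t$ on the orthogonal complement of $e_1,\dots,e_t$. Set $\langle g_t,e_t\rangle=\langle We_t,e_t\rangle/\sqrt2$, and draw the components of $g_t$ along $e_1,\dots,e_{t-1}$ afresh. By (F2), $g_t$ is standard Gaussian given the past. For $s<t$, symmetry gives $\langle e_s,We_t\rangle=\langle g_s,e_t\rangle$. Thus $g_0,\dots,g_t$ determine the first $t$ answers.

Let $L_{st}=\langle e_s,g_t\rangle$ for $s\le t$, and $L_{st}=0$ otherwise. The relations above give

$$WE-G-EG^*E=E\,(\sqrt2\operatorname{diag}L-L-L^T).$$

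The entries of $L$ with $s\le t$ are independent $N(0,1/n)$ variables. Hence $\|L\|\le2\sqrt{N/n}+t$ except with probability $e^{-nt^2/2}$, and (4) follows. □

Let $\mathcal L_s:=\operatorname{span}(g_0,\dots,g_s,e_1,\dots,e_{s+1})$ for $0\le s<N$, and $\mathcal L_{-1}:=\{0\}$. This subspace is independent of $g_{s+1},\dots,g_N$.

**Lemma 4.** *Let $\Psi_\omega(z,y)$, with $\omega$ in a bounded subset of $\mathbb R^2$, satisfy $|\Psi_\omega(z,y)|\le C(1+|z|)$ and*

$$|\Psi_\omega(z,y)-\Psi_{\omega'}(z',y')|\le C|z-z'|+C(1+|z|)(|y-y'|+\|\omega-\omega'\|).$$

*Fix $\epsilon>0$ and $R_0$. If $N/n$ is small enough then, with probability at least $1-e^{-cn}$,*

$$\big|\operatorname{av}\Psi_\omega(Gv,w+G\alpha)-\mathbb E'\operatorname{av}\Psi_\omega(G'v,w+G'\alpha)\big|\le\epsilon.\tag{5}$$

*Here $\mathbb E'$ averages over an independent copy $G'$ of $G$. The bound holds simultaneously for all $\omega$, all $-1\le s<N$, all $w\in\mathcal L_s$ with $\|w\|_n\le R_0$, and all $v,\alpha$ of norm at most $R_0$ supported on $\{s+1,\dots,N\}$.*

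*Proof.* Fix $s$ and condition on $g_0,\dots,g_s$. For fixed parameters we are averaging independent sub-Gaussian terms. A deviation of $\epsilon/2$ therefore has probability at most $2e^{-c\epsilon^2n}$.

Except with probability $e^{-cn}$, we have $\|Gv\|_n\le2\|v\|$ for all $v$. Both terms in (5) are then $C$-Lipschitz in $(w,v,\alpha,\omega)$, by the Cauchy–Schwarz inequality. These parameters range over a bounded set of dimension at most $2N+4$. A union bound over a net of size $(C/\epsilon)^{2N+4}$, and over $s$, completes the proof. □

### 3.2. The backward induction

Fix $\lambda$, $h<h_\lambda$ and $0<\kappa<\lambda^2/4$. Choose $p\le\kappa/8$ so small that, for $N\le pn$ and except with probability $e^{-cn}$,

$$\|Gv\|_n\le2\|v\|,\qquad\|1_{\mathcal B}\,Gv\|_n^2\le\frac\kappa8\|v\|^2\quad\text{for all }v\text{ and all }|\mathcal B|\le pn.\tag{6}$$

This is possible by the usual bound on the norm of a Gaussian matrix and a union bound over at most $(e/p)^{pn}$ sets. Put

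$$R^2:=8/p,\qquad\eta:=\min(\kappa^2/80,\ \kappa\sqrt p/12),\qquad\theta:=(1-2\kappa/\lambda^2)^{1/2}<1.$$

For $a\in[\lambda/2,\lambda]$ let $\Phi_a(y):=\Pi(y/a)$. Let $F_a(y)$ equal $1$ for $|y|\le a+\kappa/4$, equal $0$ for $|y|\ge a+\kappa/2$, and be linear in between. For $\sigma\in[\eta/2,2]$ let $f_{a,\sigma}(y):=\mathbb P(|y+\sigma Z|<a)/a$. We apply Lemma 4, with $R_0$ a large constant, to the five families

$$z\Phi_a(y),\qquad\Phi_a(y)^2,\qquad F_a(y),\qquad\min(z^2,R^2)F_a(y),\qquad f_{a,\sigma}(y).$$

For the rest of the section we assume (4)–(6), with $\epsilon$ small. The constants in $C$ and $O(\cdot)$ depend only on $\lambda,h,\kappa$.

Suppose that $E\alpha$ is $(\kappa,\epsilon)$-subcritical. Put $u=u(E\alpha)$ and $x=\Pi(u/\lambda)$, so that $\|x-E\alpha\|_n\le\epsilon$ and $\|\alpha\|\le2$. For a parameter $\chi\in[0,\lambda/2]$ define

$$a:=\lambda-\chi,\qquad y:=u-\chi x,\qquad\mu:=G^*x-\chi\alpha.$$

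Then $x=\Phi_a(y)$, and $|y_i|\le a+\kappa$ exactly when $|u_i|\le\lambda+\kappa$. By (4),

$$y=b+G\alpha+E\mu+O(\epsilon),\tag{7}$$

with the error measured in $\|\cdot\|_n$. The term $E\mu$ carries the memory of the method's choices. We shall show that it is negligible for a suitable $\chi$.

Subscripts such as $>s$ denote restriction of a coefficient vector. Define

$$\sigma_s:=\|\alpha_{>s}\|,\qquad m_s:=\|\mu_{>s}\|,\qquad w^s:=b+G\alpha_{\le s}+E\mu_{\le s+1}\in\mathcal L_s,$$

$$\psi_s:=\frac1{an}\sum_i\mathbb P_Z\big(|w^s_i+\sigma_sZ|<a\big).$$

Note that $m_s$, $w^s$ and $\psi_s$ depend on $\chi$, and that $\|w^s\|_n\le C$.

**Lemma 5.** *Suppose $m_{s+1}\le\eta$. Then $\psi_s\le\lambda/2$, and every unit vector $v$ supported on indices $>s$ satisfies*

$$|v^T\mu-(\psi_s-\chi)\,v^T\alpha|\le Cm_{s+1}+O(\epsilon).\tag{8}$$

*If also $|v^T\alpha|\le\eta$, then (8) holds with $C$ replaced by $\theta$.*

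*Proof.* Let $\tilde y=w^s+G\alpha_{>s}$ and $d=y-\tilde y$. By (7), $\|d\|_n\le m_{s+1}+O(\epsilon)\le2\eta$. Hence the set $\mathcal B=\{i:|d_i|>\kappa/4\}$ has at most $pn/2$ elements.

If $i\notin\mathcal B$ and $F_a(\tilde y_i)>0$, then $|y_i|\le a+\kappa$. By (3) and (5),

$$\mathbb E'\operatorname{av}F_a(w^s+G'\alpha_{>s})\le\lambda^2/4-\kappa+p/2+\epsilon.\tag{9}$$

In particular $a\psi_s\le\lambda^2/4$, so $\psi_s\le\lambda/2$.

By (5) and Gaussian integration by parts, $\langle Gv,\Phi_a(\tilde y)\rangle=\psi_s\,v^T\alpha+O(\epsilon)$. Since $v^T\mu=\langle Gv,\Phi_a(y)\rangle-\chi v^T\alpha$, it remains to bound

$$\Delta:=|\langle Gv,\Phi_a(y)-\Phi_a(\tilde y)\rangle|.$$

The function $\Phi_a$ is $(2/\lambda)$-Lipschitz, so $\Delta\le(4/\lambda)\|d\|_n$. This proves (8).

Now let $|v^T\alpha|\le\eta$. The difference $\Phi_a(y_i)-\Phi_a(\tilde y_i)$ vanishes unless $F_a(\tilde y_i)=1$ or $i\in\mathcal B$. Add to $\mathcal B$ the at most $pn/2$ indices with $|(Gv)_i|>R$. The Cauchy–Schwarz inequality and (6) give

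$$\Delta\le\frac2\lambda\|d\|_n\Big(\operatorname{av}\big[\min((Gv)^2,R^2)F_a(\tilde y)\big]+\frac\kappa8\Big)^{1/2}.\tag{10}$$

Write $G'\alpha_{>s}=(v^T\alpha)G'v+Y$, where $Y$ is independent of $G'v$. We remove the first term from the argument of $F_a$, use independence, and then restore it. Since $F_a$ is $(4/\kappa)$-Lipschitz,

$$\mathbb E'\operatorname{av}\big[(G'v)^2F_a(w^s+G'\alpha_{>s})\big]\le\mathbb E'\operatorname{av}F_a(w^s+G'\alpha_{>s})+\frac{4\eta}\kappa\,\mathbb E(|Z|^3+|Z|).$$

The last term is at most $\kappa/8$. By (5) and (9), the quantity under the root in (10) is at most $\lambda^2/4-\kappa/2$. Thus $\Delta\le\theta\|d\|_n$. □

Let $s_0$ be the least $s\ge0$ with $\sigma_{s+1}\le\eta/2$. For $s\ge s_0$ we choose $\chi$ anew at each step.

**Lemma 6.** *For each $s$ with $s_0\le s\le N$ there is $\chi_s\in[0,\lambda/2]$ at which $m_s\le C_1\epsilon$ and, if $\sigma_s>0$, also $\psi_s=\chi_s$. The constant $C_1$ does not depend on $s$ or $N$.*

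*Proof.* The case $s=N$ is trivial. Assume the claim for $s+1$. For every $\chi$,

$$m_{s+1}\le C_1\epsilon+|\chi-\chi_{s+1}|\,\sigma_{s+1}\le\eta,$$

so Lemma 5 applies.

If $\sigma_s>0$, then $\chi\mapsto\psi_s$ maps $[0,\lambda/2]$ continuously into itself, and we let $\chi_s$ be a fixed point. If $\sigma_s=0$, we take any $\chi_s$. In both cases the term $(\psi_s-\chi)v^T\alpha$ disappears from (8).

Take $v$ parallel to $\mu_{>s+1}$. Then $|v^T\alpha|\le\sigma_{s+1}\le\eta$, so $m_{s+1}\le\theta m_{s+1}+O(\epsilon)$. Hence $m_{s+1}=O(\epsilon)$. Taking $v$ parallel to $\mu_{>s}$ now gives $m_s=O(\epsilon)$. These constants do not involve $C_1$, so we can choose $C_1$ first and then $\epsilon$. □

For the earlier products we keep $\chi$ fixed.

**Lemma 7.** *For $\chi=\chi_{s_0}$ we have $\|\mu\|=O(\epsilon)$.*

*Proof.* If $s_0=0$, this is Lemma 6. Otherwise $\sigma_{s_0}>\eta/2$. The function $f=f_{a,\sigma_{s_0}}$ is then $C$-Lipschitz, and $\chi=\psi_{s_0}=\operatorname{av}f(w^{s_0})$. For $s<s_0$,

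$$w^{s_0}=w^s+G\alpha_{(s,s_0]}+E\mu_{(s+1,s_0+1]}.$$

The last term has norm at most $m_{s+1}$. Dropping it and applying (5) gives

$$|\psi_s-\chi|\le Cm_{s+1}+\epsilon.\tag{11}$$

Let $\mathcal I=(s,s']$ with $s'\le s_0$, and suppose $m_{s+1}\le\eta$. We claim that

$$m_s\le C(m_{s'}+\epsilon)\tag{12}$$

if $\mathcal I$ is a single index, or if $\|\alpha_{\mathcal I}\|\le\eta'$ for a suitable constant $\eta'\le\eta$.

To see this, use (8) and (11) with $v$ parallel to $\mu_{\mathcal I}$, and note that $m_s\le\|\mu_{\mathcal I}\|+m_{s'}$. For a single index, $m_{s+1}=m_{s'}$ and (12) is immediate. In the second case,

$$\|\mu_{\mathcal I}\|\le(\theta+C\eta')m_{s+1}+O(\epsilon)\le\frac{1+\theta}2\,m_s+O(\epsilon)$$

for small $\eta'$, and (12) follows again.

Since $\|\alpha\|\le2$, a greedy partition cuts $(0,s_0]$ into at most $J=8/\eta'^2+1$ intervals of these two kinds. We descend from $s_0$ one index at a time, taking for $s'$ the right end of the current interval. By (12), $m_s\le C^{J+1}\epsilon$ throughout. For small $\epsilon$ this also maintains the hypothesis $m_{s+1}\le\eta$. Since $J$ does not depend on $N$, the lemma follows. □

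**Theorem 1.** *Let $0<\lambda<2$, $0\le h<h_\lambda$ and $\kappa>0$. There is $\delta>0$ such that a method using at most $\delta n$ products, and no other operations, returns a $(\kappa,\delta)$-subcritical point with probability at most $e^{-\delta n}$.*

*Proof.* It suffices to derive a contradiction in the setting above. By (7) and Lemma 7, $y=hg_0+G\alpha+O(\epsilon)$. Put $\tau^2=h^2+\|\alpha\|^2$. We apply (5) with $s=-1$ and coefficient vector $(h,\alpha)$ to $F_a$ and $\Phi_a^2$. Using (3) and $\|\alpha\|=\|x\|_n+O(\epsilon)$, we obtain

$$\mathbb P(\tau|Z|<a)\le\lambda^2/4,\qquad\|\alpha\|^2=\mathbb E\,\Phi_a(\tau Z)^2+O(\epsilon).$$

Thus $\tau>0$ and $t:=a/\tau\le t_\lambda$. Since $a\ge\lambda/2$,

$$h^2=\tau^2-\|\alpha\|^2\ge\frac{\lambda^2}{4t^2}-\Theta(t)-O(\epsilon).$$

The derivative of $\lambda^2/(4t^2)-\Theta(t)$ is $2t^{-3}\big(\mathbb E[Z^2;|Z|<t]-\lambda^2/4\big)$. It is negative for $t\le t_\lambda$, because $\mathbb E[Z^2;|Z|<t]<\rho(t)$. Hence $h^2\ge h_\lambda^2-O(\epsilon)$, which is false for small $\epsilon$. □

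## 4. The lower bound for exact Newton steps

An exact solve cannot simply be replaced by an iterative one. The system may be nearly singular, and the method may depend discontinuously on the answer. Instead, we set aside a small part of the randomness in $W$. We use products to propose an answer, and then choose the reserved part so that this answer is exact.

### 4.1. The simulation

Consider a method of class (N) that uses no bits. Put

$$\nu:=n^{-1/4}(\log n)^{1/2},\qquad\zeta:=\nu^{3/2},\qquad W=X+\nu V,\qquad X:=\sqrt{1-\nu^2}\,W_0,$$

where $W_0$ and $V$ are independent and distributed as $W$.

A simulator has access to $W_0$ through products and generates $V$ as it goes. It maintains a subspace $\mathcal K$ on which $V$ has been fixed and $W_0$ is known. Let $P$ be the projection onto $\mathcal K^\perp$, and let $m=\dim\mathcal K^\perp$. The matrix $\widehat W:=W-PWP$ is then known. A product is answered by drawing the missing values of $V$ from their Gaussian law and enlarging $\mathcal K$.

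After renaming $M$ and $r$, a solve has the form $(W-M)d=r$. If it has a solution in $\mathcal K$, the simulator returns that solution. Otherwise, consider the pairs $(d,\omega)\in\mathbb R^n\times\mathbb R$ for which

$$v:=\omega r-(\widehat W-M)d\ \in\ \mathcal K^\perp.\tag{13}$$

Suppose $W-M$ is nonsingular. Since $(I-P)\widehat W=(I-P)W$, these pairs form a space of dimension $m+1$. The map $(d,\omega)\mapsto(Pd,v)$ is injective on this space, because there is no solution in $\mathcal K$. The simulator stops if either property fails.

Parametrize the image isometrically as $(A_1z,A_2z)$, with $z\in\mathbb R^{m+1}$. The equation $(W-M)d=\omega r$ becomes

$$Bz=0,\qquad B:=PWA_1-A_2 .$$

We regard $B$ as an $m\times(m+1)$ matrix. Its kernel is a line, and this line determines the answer $d/\omega$.

Let $\Gamma$ be the set of integer multiples of $\nu/\sqrt n$ in $[-4\nu,4\nu]$, and put

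$$B_\gamma:=P(X-\gamma I)A_1-A_2\qquad(\gamma\in\Gamma).$$

There is a polynomial $\pi_n$ of degree $O(\zeta^{-1}\log n)$ with

$$\big|\pi_n(t)\sqrt{t+\zeta^2}-1\big|\le1/n\qquad(0\le t\le25).\tag{14}$$

Indeed, $(t+\zeta^2)^{-1/2}$ is analytic and $O(1/\zeta)$ in a Bernstein ellipse of parameter $1+c\zeta$, so a truncated Chebyshev series will do.

**Procedure Simulated-Solve**

1. Draw $\gamma$ uniformly from $\Gamma$, and a standard Gaussian $\xi\in\mathbb R^{m+1}$.
2. Let $z$ be the unit vector in the direction of $\pi_n(B_\gamma^TB_\gamma)\xi$, and put $y=A_1z$.
3. Fix $PVy:=-B_0z/\nu$, so that $Bz=0$. Add $y$ to $\mathcal K$.
4. Return the vector $d/\omega$ corresponding to $z$.

The simulator stops if a step is undefined. In all, it uses at most $n^{3/4}+O(n^{5/8})\le\nu n$ products with $W_0$. At the end, $V$ is completed by an independent Gaussian block on $\mathcal K^\perp$.

### 4.2. The change of measure

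Call a solve *regular* if, for every $\tau\ge\nu$, the compression of $X-M$ to $\mathcal K^\perp$ has at most $C_0\tau n$ eigenvalues in $[-\tau,\tau]$. Here $C_0$ is a large absolute constant.

**Lemma 8.** *If all earlier operations were simulated, a solve fails to be regular with probability at most $e^{-cn\log^2n}$.*

*Proof.* Condition on everything the simulator has seen; this fixes $M$. Compress $X-M$ further, to the complement of all vectors by which $W_0$ has been multiplied. By interlacing, eigenvalue counts change by at most $2\nu n$.

By (F2), we may apply (F3) and (F4) to this compression. Use a $(1/\tau)$-Lipschitz function with values in $[0,1]$ that equals $1$ on $[-\tau,\tau]$ and vanishes outside $[-2\tau,2\tau]$. The count exceeds $C\tau n$ with probability at most $2e^{-c\tau^4n^2}$. Now sum over $\tau=2^j\nu\le2$, and note that $\nu^4n^2=n\log^2n$. □

**Lemma 9.** *Condition on $W_0$ and on the history before a solve, with $PVP$ having its unconditioned Gaussian law. Consider the event that $\|W_0\|\le3$, $\|V\|\le3$, and the solve is nonsingular and regular. On this event, the law of $V$ is at most $\exp(Cn\nu\log n)$ times the law produced by Simulated-Solve.*

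*Proof.* Let $p(z)$ be the density of the simulator's $z$ on the unit sphere $S^m$. Let $\varphi(z)$ be the density at $0$ of the Gaussian vector $Bz=B_0z+\nu PVy$, where $y=A_1z$. Put $J(B)=\det(BB^T)^{1/2}$.

On the stated event, $Bz$ has exactly two zeros on the sphere, and $y\ne0$ at both. For any subevent $\mathcal E$, the Kac–Rice formula [4] gives

$$2\,\mathbb P(\mathcal E)=\int_{S^m}\varphi(z)\,\mathbb E\big[J(B)1_{\mathcal E}\mid Bz=0\big]\,dz .$$

The simulator draws $z$ from $p$, and then draws $V$ conditionally on $Bz=0$. The ratio of the two laws is therefore $\varphi(z)J(B)/(2p(z))$. We estimate its three factors.

From $Bz=0$ and $\|W\|\le4$ we get $\|y\|\ge1/5$. The covariance of $\nu PVy$ is $\nu^2(\|y\|^2I+yy^T)/n$. The coefficient of $B_0z$ along $y$ lies in $[-3\nu,3\nu]$, and we choose $\gamma\in\Gamma$ within $\nu/\sqrt n$ of it. Discarding the part of the exponent in the direction $y$ gives

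$$\varphi(z)\le C\Big(\frac n{2\pi\nu^2\|y\|^2}\Big)^{m/2}\exp\Big(-\frac{n\|B_\gamma z\|^2}{2\nu^2\|y\|^2}\Big).\tag{15}$$

Let $s_1,\dots,s_m$ be the singular values of $B_\gamma$; they are at most $5$. Since $\|B-B_\gamma\|\le7\nu$,

$$J(B)\le\prod_i(s_i+7\nu).\tag{16}$$

The direction of an $N(0,\Sigma)$ vector has density $\det(\Sigma)^{-1/2}(z^T\Sigma^{-1}z)^{-(m+1)/2}/|S^m|$. Also $|S^m|\le C(2\pi e/m)^{m/2}$. Keeping only our chosen $\gamma$ in the mixture and using (14),

$$p(z)\ge\frac{c\,\zeta}{\sqrt n}\Big(\frac m{2\pi e}\Big)^{m/2}\big(\|B_\gamma z\|^2+\zeta^2\big)^{-(m+1)/2}\prod_i(s_i^2+\zeta^2)^{1/2}.\tag{17}$$

Put $t=n(\|B_\gamma z\|^2+\zeta^2)/(m\nu^2\|y\|^2)$. By (15)–(17), the ratio is at most

$$\frac{C\sqrt n}\zeta\,\big(te^{1-t}\big)^{m/2}\exp\Big(\frac{25n\zeta^2}{2\nu^2}\Big)\prod_i\frac{s_i+7\nu}{(s_i^2+\zeta^2)^{1/2}}.\tag{18}$$

Here $te^{1-t}\le1$ and $\zeta^2/\nu^2=\nu$. It remains to bound the product.

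Suppose $k$ of the $s_i$ are at most $\tau$, where $\nu\le\tau\le1/2$. Then $\|B_\gamma z'\|\le\tau\|z'\|$ on a subspace of dimension $k$. Restrict to those $z'$ whose pair in (13) has $d\in\mathcal K^\perp$ and $\omega=0$. This costs at most $\dim\mathcal K+1$ dimensions. For such $z'$,

$$A_1z'=d,\qquad B_\gamma z'=P(X-M-\gamma I)d .$$

Moreover $\|A_2z'\|\le4\|d\|+\|z'\|/2$, so $\|z'\|\le10\|d\|$. Hence $\|P(X-M)d\|\le14\tau\|d\|$. Regularity now gives $k\le C\tau n$.

Each $s_i\le\nu$ contributes at most $\log(8\nu/\zeta)$ to the logarithm of the product in (18). Each larger one contributes at most $7\nu/s_i$. Summing over dyadic ranges gives at most $Cn\nu\log n$. □

**Theorem 2.** *Let $0<\lambda<2$, $0\le h<h_\lambda$ and $\kappa>0$. There is $\delta>0$ such that every $\delta$-limited method returns a $(\kappa,\delta)$-subcritical point with probability at most $e^{-\delta n}$.*

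*Proof.* Guessing the bits at random reduces the success probability by a factor of at most $2^{\delta n}$. After decreasing $\delta$, we may therefore assume that no bits are used. Theorem 1 then settles class (P).

For class (N), let $T\le n^{1/4}/\log^2n$ be the number of solves. Let $\mathbb P_j$ be the law obtained by simulating through the $j$-th solve, then completing $V$ and answering the remaining operations truthfully. Thus $\mathbb P_0$ is the true law. Let $\mathcal G$ be the event $\|W_0\|,\|V\|\le3$.

Consider an event within $\mathcal G$ on which the first $j$ solves are nonsingular and regular. Applying Lemma 9 $j$ times, its $\mathbb P_0$-probability is at most

$$\exp(CTn\nu\log n)=e^{o(n)}$$

times its $\mathbb P_j$-probability. Together with Lemma 8, this bounds the true probability that $\mathcal G$ holds and an irregular solve is reached. The bound is $Te^{o(n)-cn\log^2n}$. Consequently,

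$$\mathbb P_0(\text{success})\le e^{-cn}+e^{o(n)}\,\mathbb P_T(\text{success and }\mathcal G).$$

On $\mathcal G$ we have $\|W-W_0\|\le4\nu\to0$. By Lemma 2, a successful output is $(\kappa/2,C\delta)$-subcritical for $W_0$. Under $\mathbb P_T$ it was computed from $o(n)$ products with $W_0$. By Theorem 1, the last probability is at most $e^{-cn}$ for small $\delta$. □

## 5. Local minimizers and sharpness

We can now state what the methods of Sect. 2.2 are able to reach.

**Theorem 3.** *Let $0<\lambda<2$, $0\le h<h_\lambda$ and $\kappa>0$. There is $\delta>0$ such that, for every $\delta$-limited method, the following hold with probability at least $1-e^{-\delta n}$. Let $x$ be any KKT point of (1) within distance $\delta\sqrt n$ of the output. Then*

*(i) $x$ is not a $\kappa$-strong minimizer;*

*(ii) $|\mathcal S_\kappa(x)|>(\lambda^2/4-\kappa)n$;*

*(iii) if $x$ is a local minimizer, then $|\mathcal F(x)|\le(\lambda^2/4+\kappa)n$.*

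*Proof.* We may assume $\kappa\le\lambda$. Put $\kappa'=\lambda\kappa/8\le\kappa$. By Lemma 2 and Theorem 2, with the stated probability no such $x$ is $(\kappa',0)$-subcritical. Hence

$$|\mathcal S_\kappa(x)|/n>\lambda^2/4-\kappa'\ge\max\{(\lambda-\kappa/2)^2/4,\ \lambda^2/8\},$$

which proves (ii).

Apply Lemma 1 with $\theta=\min(\kappa/4,\lambda^2/8)$. It gives $\lambda_{\min}(H_{\mathcal S_\kappa(x)})\le3\kappa/4$, which proves (i). If $|\mathcal F(x)|>(\lambda^2/4+\kappa)n$, the same lemma gives $\lambda_{\max}(W_{\mathcal F(x)})>\lambda$. This violates the second-order necessary condition and proves (iii). □

For the next two results take $h=0$. Call $\bar x\in\{-1,1\}^n$ *$(\gamma,\delta)$-gapped* if $\bar x_i(W\bar x)_i\ge\gamma$ for all but $\delta n$ indices.

**Corollary 1.** *For every $\gamma>0$ there is $\delta>0$ such that a $\delta$-limited method returns a $(\gamma,\delta)$-gapped vector with probability at most $e^{-\delta n}$.*

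*Proof.* The operations of Sect. 2.2 give the same information for every $\lambda$. Take $\lambda=\min(\gamma/2,1)$. For small $\delta$, a gapped vector is $(\lambda^2/8,2\sqrt\delta)$-subcritical, and Theorem 2 applies. □

Dandi, Gamarnik and Zdeborová [12] proved that there is $\gamma_0>0$ such that, for every $\delta>0$, a $(\gamma_0,\delta)$-gapped vector exists with probability tending to one. The diagonal of $W$ is uniformly $o(1)$ and does not affect this statement. We use it to show that the minimizers excluded in Theorem 3 can exist.

**Theorem 4.** *Let $h=0$ and $0<\lambda\le\min(\gamma_0/2,1)$. With probability tending to one, (1) has a $(\lambda/2)$-strong minimizer. Finding one with probability at least $1/2$ from products alone requires, and can be done with, $\Theta(n)$ products.*

*Proof.* By a union bound there is $p>0$ such that, with probability tending to one, $\|W_{\mathcal S}\|\le\lambda/4$ whenever $|\mathcal S|\le pn$. Assume this and $\|W\|\le3$. Let $\bar x$ be $(\gamma_0,\delta)$-gapped. For feasible $\bar x+d$,

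$$\nabla q(\bar x)^Td=\sum_i\big(\bar x_i(W\bar x)_i-\lambda\big)|d_i|\ge\lambda\|d\|_1-C\sqrt\delta\,n .$$

Choose $\tau>0$ with $(3+36/\lambda)\tau\le2\lambda$, and suppose $\|d\|^2\le\tau^2pn$. Write $d=d'+d''$, where $d'$ contains the entries larger than $\tau$ in magnitude. Then $d'$ has at most $pn$ nonzero entries, and $\|d''\|^2\le\tau\|d\|_1$. Therefore

$$d^TWd\le\tfrac\lambda4\|d'\|^2+6\|d'\|\,\|d''\|+3\|d''\|^2\le\tfrac\lambda2\|d\|^2+2\lambda\|d\|_1 .$$

It follows that $q(\bar x+d)-q(\bar x)\ge\frac\lambda4\|d\|^2-C\sqrt\delta\,n$.

Let $x$ minimize $q$ over the feasible part of this ball. Then $\|x-\bar x\|^2\le C\sqrt\delta\,n$. For small $\delta$, the point $x$ lies in the interior of the ball and is thus a local minimizer of (1).

All but $\delta n$ components of $\nabla q(\bar x)$ have magnitude at least $\lambda$, and $\|H\|\le4$. Hence $|\mathcal S_{\lambda/2}(x)|\le C\sqrt\delta\,n\le pn$, and $H_{\mathcal S_{\lambda/2}(x)}\succeq\frac34\lambda I$.

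The lower bound on products is Theorem 3. For the upper bound, $n$ products reveal $H$. □

Finally, the threshold in Theorems 1 and 2 cannot be raised. The argument is the standard one for the iteration of Bolthausen [7].

**Theorem 5.** *Let $0<\lambda<2$ and $h>h_\lambda$. There is $\kappa>0$ such that, for every $\delta>0$, a number of products independent of $n$ yields a $(\kappa,\delta)$-subcritical point with probability tending to one.*

*Proof.* Let $a(t)=\lambda/2+(\lambda^2/4-\rho(t))^{1/2}$. The function $a(t)^2/t^2-\Theta(t)$ equals $h_\lambda^2$ at $t_\lambda$ and tends to infinity as $t\to0$. So it equals $h^2$ at some $t<t_\lambda$. Put $a=a(t)$, $\chi=\lambda-a=\rho(t)/a$ and $\tau=a/t$.

Start from $x^{-1}=0$ and the constant vector $x^0$ with entries $\Theta(t)^{1/2}$, and iterate

$$y^k=b+Wx^k-\chi x^{k-1},\qquad x^{k+1}=\Phi_a(y^k).$$

The coefficient $\chi$ equals $\mathbb E\,\Phi_a'(\tau Z)$, so state evolution [6] applies. For any fixed number of steps, the empirical joint law of the $y^k$ converges to a centered Gaussian law with covariances $h^2+\lim\langle x^j,x^k\rangle$. In particular, all the variances are $\tau^2$.

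For centered jointly Gaussian $Y,Y'$ of variance $\tau^2$, the Hermite expansion gives

$$\mathbb E\big(\Phi_a(Y)-\Phi_a(Y')\big)^2\le\frac{\rho(t)}{a^2}\,\mathbb E(Y-Y')^2 .$$

Since $\rho(t)<a^2$, the limits of $\|x^{k+1}-x^k\|_n$ decrease geometrically in $k$. Thus, for large fixed $k$, the vector $u(x^k)$ is arbitrarily close in $\|\cdot\|_n$ to $y^k+\chi\Phi_a(y^k)$. Applying $\Pi(\cdot/\lambda)$ to the latter vector gives exactly $x^{k+1}$. This proves the first condition in (3).

The second condition holds if $\mathbb P(\tau|Z|\le a+2\kappa)<\lambda^2/4-2\kappa$. This is true for small $\kappa$, because $\rho(t)<\lambda^2/4$. □

## 6. Concluding remarks

For the random problems studied here, with $h<h_\lambda$, no choice of scaling, barrier, or step rule leads to a uniformly well-conditioned local minimizer within the budgets (P) or (N). At a minimizer that can be reached, either the reduced Hessian is nearly singular or a positive fraction of the variables sit at bounds with nearly vanishing multipliers. For small $\lambda$ and $h=0$ this happens even though well-conditioned minimizers exist.

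The results have definite limits. They concern access to $H$, and do not exclude polynomial-time algorithms that read the whole matrix. They do not bound the number of iterations needed to reach a poorly conditioned minimizer. In particular, they do not conflict with the experiments in [10], which also use a different generator. Existence of $\kappa$-strong minimizers is proved only in the range of Theorem 4, and Theorem 5 concerns subcritical points, not exact minimizers.

The exponent $1/4$ in class (N) comes from the concentration estimate in Lemma 8, and we do not know whether it can be raised to $1$. It would also be useful to know how fast the margin $\kappa$ must decay with $n$, since this rate would affect the cost of iterative linear solvers on these problems.
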